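# WALLSCAN: EXACT EQUIVARIANT SELECTIVE SCANS WITH LINEAR ARITHMETIC COST ON SWEEPABLE CELL COMPLEXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CCMamba offers two mixers for higher-order data: a global scan that depends on the cell order, and an equivariant kernel that reaches only incident cells. We construct a mixer that is global and exactly equivariant, with linear cost, on complexes that admit a *sweep*. These include CAT(0) cube complexes, planar tilings whose walls are simple arcs crossing pairwise at most once, and duals of real hyperplane arrangements. The mixer, **WallScan**, multiplies input-dependent gates along shortest paths, with one gate per wall of parallel edges. Its dense mask is a Varchenko matrix. After a preprocessing step that depends only on the complex, two passes apply this mask exactly. They use at most eight arithmetic operations per cube for cubical sweeps of any dimension, and $O(n)$ operations for general sweeps of fixed dimension on $n$ vertices. We also prove three limits. On partial cubes, cubical sweeps are the only orders with polynomial triangular factors. On a grid numbered by rows, continuous CCMamba networks need $\Omega(n^{3/2})$ operations to approximate a slowly decaying mask. If walls may cross repeatedly, exact evaluation needs nearly quadratic time under the Strong Exponential Time Hypothesis (SETH), already on quadrangulated discs.

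## 1 INTRODUCTION

A selective state space model (SSM) weights each pair of tokens by the product of the gates between them (Dao & Gu, 2024). The resulting mask is dense, yet a recurrence applies it in linear time. On a cell complex, the word "between" usually gets its meaning from an arbitrary enumeration of the cells.

CCMamba (Anonymous, 2026) isolates this difficulty. CCMamba-S keeps the path product along an enumeration and loses permutation equivariance. CCMamba-K restores equivariance by restricting its mask to incident cells. The authors leave open the design of a selective operator that has both the symmetry and an efficient sequential implementation. Linear recurrences are known on trees (Choromanski et al., 2024; Xiao et al., 2024), and on grids and directed acyclic graphs (Lahoti et al., 2025). An irregular undirected complex with 2-cells has none of these structures. We therefore ask: *if the path product is taken along the complex itself, when can a scan still compute it?*

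The higher-rank cells supply the answer. A scan over edges counts a source several times when several shortest paths lead from it. Signed corrections on the cells cancel the repetitions exactly. The intermediate states then depend on the scan order, but the output does not.

Our contributions are:

- **A linear-cost equivariant scan.** Given a sweep, we apply the dense mask with at most $8N$ operations in the cubical case, where $N$ counts cubes. For sweeps with arbitrary zonotopal cells of dimension at most $k$, we use $2^{O(k^2)}n$ operations (Theorem 1). To our knowledge, this is the first linear bound for multiplying by the Varchenko matrix of an arbitrary real arrangement of fixed dimension, or by its inverse.
- **A characterization of the scan orders.** On a partial cube, the triangular factors of the mask are polynomial in the gates exactly when the order is a cubical sweep (Theorem 2).
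- **Lower bounds.** Continuous stacks of CCMamba layers are polynomially more expensive on a row-numbered grid (Theorem 3). Under SETH, the planar result fails if walls may cross repeatedly (Theorem 4).

Appendix A discusses earlier work and Appendix B contains the proofs.

## 2 PRELIMINARIES

**Walls.** Let $G$ be the finite connected graph formed by the 0-cells and 1-cells of a complex. Write $V$ for its vertex set and $n=|V|$. The graph is a *partial cube* if $V$ can be identified with a subset of $\{\pm1\}^E$ so that graph distance equals Hamming distance. We discard constant coordinates and call the elements of $E$ *walls*. Each edge flips one wall.

Edges $uv$ and $u'v'$ are in relation $\Theta$ if
$$\operatorname{dist}(u,u')+\operatorname{dist}(v,v')\ne \operatorname{dist}(u,v')+\operatorname{dist}(v,u').$$
A connected bipartite graph is a partial cube exactly when $\Theta$ is transitive, and its walls are then the classes of $\Theta$ (Winkler, 1984). In particular, walls do not depend on cell indices.

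**Path products.** On a sequence, the product of gates between two tokens is unambiguous and contains each gate at most once. Keeping both properties determines the mask.

**Proposition 1 (Walls are forced).** *Label the edges of a connected bipartite graph by commuting indeterminates. The following are equivalent:*

1. *Shortest paths with the same ends have the same product, and no shortest path repeats a label.*
2. *The graph is a partial cube and the label classes are its walls.*

**Definition 1 (Wall mask).** *For $V\subseteq\{\pm1\}^E$ and gates $a\in[0,1)^E$, let*
$$L_{uv}=\prod_{e:\,u_e\ne v_e}a_e,\qquad u,v\in V. \tag{1}$$

For the chambers of a hyperplane arrangement, this is the matrix of Varchenko (1993). It is positive definite, being a principal submatrix of $\bigotimes_e\begin{pmatrix}1&a_e\\a_e&1\end{pmatrix}$. We write $L_{AB}$ for a submatrix, $L_A=L_{AA}$, and $a_J=\prod_{e\in J}a_e$. The vector $v^J$ is $v$ with the coordinates in $J$ flipped. A *cube* is a set $\{v^J:J\subseteq I\}$ contained in $V$.

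## 3 SELECTIVE STATE SPACE MODELS ON SWEEPABLE COMPLEXES

### 3.1 Sweeps

A sweep builds a complex by completing one cell at a time. The notion is adapted from the corner peelings of Chalopin et al. (2022) and Knauer & Marc (2023), read in reverse.

**Definition 2 (Cells and caps).** *A set $Z\subseteq V$ is a zonotopal cell of rank $r\ge1$ with walls $I$ if its vertices agree outside $I$, and their restrictions to $I$ are the sign vectors of the chambers of an arrangement $(\ell_e=0)_{e\in I}$ of distinct linear hyperplanes in $\mathbb R^r$ with intersection $\{0\}$.*

*A linear form $f$ is generic if it vanishes on no line that is an intersection of these hyperplanes. For $r=1$ this means $f\ne0$. The chambers on which a generic form is positive constitute a cap of $Z$.*

A cap of a cube is any single vertex. A cap of a $2q$-gon is any run of $q-1$ consecutive vertices.

**Definition 3 (Sweep).** *A sweep is an ordered partition $V=B_0\sqcup B_1\sqcup\cdots$ with $|B_0|=1$, in which each $B_t$ with $t\ge1$ is a cap of a zonotopal cell $Z_t$ with walls $I_t$. Writing $Y_t=Z_t\setminus B_t$, we require:*

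- *(S1) Every vertex of $Y_t$ lies in an earlier block.*
- *(S2) Every vertex in an earlier block agrees on $I_t$ with some vertex of $Y_t$.*

*The rank of the sweep is the largest rank of a $Z_t$. The sweep is cubical if every $Z_t$ is a cube.*

A set with a sweep is a partial cube (Appendix B.3).

**Proposition 2 (Sweepable complexes).** *The following finite structures have sweeps.*

- *(a) Median graphs, which are the graphs of CAT(0) cube complexes. Every breadth-first order is a cubical sweep.*
- *(b) The simplices of a simplicial complex, including the empty one, viewed as indicator vectors. Every order by increasing dimension is a cubical sweep.*
- *(c) The regions cut from a disc by simple polygonal arcs with distinct endpoints on its boundary, where any two arcs meet at most once and cross when they meet. The sweep has rank at most $2$.*
- *(d) The chambers of a hyperplane arrangement in $\mathbb R^k$ that meet a given nonempty open convex set. The sweep has rank at most $k$.*

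No general position is assumed in (c) or (d). The duals of the arrangements in (c) include rhombus tilings and honeycomb patches without holes. In (b), the graph is the Hasse diagram, so cells of all ranks are tokens.

### 3.2 The Two-Pass Recurrence

Consider a cubical sweep. For $B_t=\{v\}$ write $I_v=I_t$, and let $I_v=\emptyset$ for the first vertex. Given $x\in\mathbb R^V$, set $g=x$. The first pass visits the vertices $v$ in reverse order and updates
$$g_{v^J}\leftarrow g_{v^J}+(-1)^{|J|+1}a_J\,g_v\qquad(\emptyset\ne J\subseteq I_v). \tag{2}$$
The second pass visits them in order and sets
$$y_v=g_v\prod_{e\in I_v}(1-a_e^2)+\sum_{\emptyset\ne J\subseteq I_v}(-1)^{|J|+1}a_J\,y_{v^J}. \tag{3}$$
On a path, these are ordinary scans. When $v$ completes a square with walls $e,f$, the sum in equation 3 is
$$a_e\,y_{v^{\{e\}}}+a_f\,y_{v^{\{f\}}}-a_ea_f\,y_{v^{\{e,f\}}}.$$
The negative term is the contribution of the 2-cell. Lemma 1 gives the block form of these passes for general sweeps.

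### 3.3 The WallScan Layer

Let $X$ be the incidence-lifted features of CCMamba. For a wall $e$, let $\bar X_e$ be the mean feature of its edges. For each state coordinate $j\le d_s$, with learned $\lambda_j>0$ and $\theta$, define
$$a_e^{(j)}=\exp\big(-\lambda_j\operatorname{softplus}(\theta^\top\bar X_e)\big),$$
and let $L^{(j)}$ be the corresponding mask. With learned scalar maps $\mathsf B_j,\mathsf C_j$, the layer outputs
$$h_u=\sum_{j=1}^{d_s}\mathsf C_j(X_u)\sum_{v\in V}L^{(j)}_{uv}\,\mathsf B_j(X_v)\,W_VX_v. \tag{4}$$
For hidden dimension $d$, this requires $d\,d_s$ mask applications. If the $\lambda_j$ are equal, the mixing matrix is $L\circ(\mathsf C\mathsf B^\top)$. This is the factorized form of CCMamba-K with a mask that has no zero entry.

## 4 ANALYSIS OF THE WALLSCAN LAYER

Equation 4 is permutation equivariant on every partial cube. Indeed, incidence lifting is equivariant, and an isomorphism preserves $\Theta$. It therefore carries walls, gates and separating sets to their counterparts. It remains to show that an ordered computation produces this order-free quantity.

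**Lemma 1 (Exact factorization).** *Given a sweep, let*
$$R_t=L_{B_tY_t}L_{Y_t}^{-1},\qquad \Sigma_t=L_{B_t}-R_tL_{Y_tB_t},\qquad \Sigma_0=1.$$
*Let $R$ have the blocks $R_t$ in positions $B_t\times Y_t$ and zeros elsewhere, and let $\Sigma=\operatorname{diag}(\Sigma_t)$. Then*
$$L=(\mathrm{Id}-R)^{-1}\,\Sigma\,(\mathrm{Id}-R)^{-\top}. \tag{5}$$

Each block involves a single cell, but that cell can be large. Dense local algebra on a $2q$-gon would cost at least $q^2$. The next lemma reduces a cell to arrangements of lower dimension.

**Lemma 2 (Antipodal reduction).** *Let $Z$ be a zonotopal cell of rank $r\ge2$ with walls $I$ and cap $B^+$. Let $B^-$ be the antipodal cap, indexed by $B^+$ through $u\mapsto u^I$, and let $Z^0=Z\setminus(B^+\cup B^-)$. The Schur complement of $L_{Z^0}$ in $L_Z$ has the form*
$$\begin{pmatrix}\Gamma&\eta\Gamma\\ \eta\Gamma&\Gamma\end{pmatrix},\qquad \eta=(-1)^{r-1}a_I .$$

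We count all arithmetic on the gates and on $x$. The schedule of operations depends only on the swept complex, and its one-time construction is not counted.

**Theorem 1 (Linear cost).** *Let $V$ have a sweep and let $a\in[0,1)^E$.*

- *(i) If the sweep is cubical and $V$ contains $N$ cubes, equations 2 and 3 compute $y=Lx$ with at most $8N$ additions, subtractions and multiplications.*
- *(ii) If the sweep has rank at most $k$, both $Lx$ and $L^{-1}x$ can be computed with $2^{O(k^2)}n$ arithmetic operations.*

For fixed rank, the order $n$ is optimal. When all gates are positive and $n\ge2$, the outputs are $n$ distinct linear forms, none of which is an input.

Part (i) uses no division, so its coefficients stay bounded as the gates approach $1$. The next result identifies all orders with polynomial coefficients.

**Theorem 2 (Polynomial scan orders).** *Order the vertices of a partial cube and write $L=U\Lambda U^\top$ over the field $\mathbb R(a)$, with $U$ unit lower triangular and $\Lambda$ diagonal. The entries of $U$ are polynomials if and only if the order is a cubical sweep.*

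Such an order need not exist. The last vertex of a cubical sweep lies in a unique maximal cube. Chalopin et al. (2022), using an example of Hall, exhibit a three-dimensional cube complex whose graph is a partial cube and which has no such vertex.

## 5 LOWER BOUNDS

### 5.1 Separation from CCMamba

Consider the square complex on an $m\times m$ grid of vertices, with $m$ even and $n=m^2$. Number the cells of each rank by the height of their barycentres, and from left to right at equal height. Scans use the rank-aware order of CCMamba, which sorts cells by their numbers of boundary and coboundary cells. Ties are broken by cell number.

We allow any stack of CCMamba-S and CCMamba-K layers with continuous component maps and a cell-wise readout. The input $x$ is placed on the vertices, and all other input features are fixed. For a scan layer $l$, let $s_l\ge1$ be the number of reals that each scan carries between positions, including all channels and convolution buffers. For a kernel layer, set $s_l=1$.

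**Theorem 3 (Cost of CCMamba).** *Fix gates such that the walls between consecutive rows have product at least $3/4$. If a network $F$ as above satisfies $\|F(x)-Lx\|_2\le\frac12\|Lx\|_2$ for all unit vectors $x$, then*
$$\sum_l s_l\ge \sqrt n/12 .$$

Layer $l$ takes $\Omega(ns_l)$ operations when it updates its state at every cell. The network therefore costs $\Omega(n^{3/2})$, whereas WallScan is exact at cost $O(n)$. The theorem concerns this architecture and numbering. It does not cover models that scan along several different orders.

### 5.2 Walls That Cross Repeatedly

In a quadrangulated disc, walls are traced by passing from each edge to the opposite edge of a square. Whenever all walls are simple arcs, equation 1 still defines an equivariant mask. If any two walls cross at most once, Proposition 2(c) and Theorem 1 give linear cost. This condition cannot simply be dropped.

**Theorem 4 (Hardness).** *Assume SETH. For every $\varepsilon>0$ there is a constant $c$ such that no word-RAM algorithm computes $Lx$ exactly in time $O(N^{2-\varepsilon})$ on all quadrangulated discs with $N$ cells and at most $c\log N$ walls, each a simple arc. This holds for $x\in\{0,1\}^V$ and a common gate $2^{-b}$ with $b=O(\log N)$.*

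## 6 DISCUSSION

On sweepable complexes of fixed rank, global selective mixing, exact equivariance and linear arithmetic cost are compatible. The construction does not cover all combinatorial complexes. Its gates are shared along walls, as Proposition 1 requires. We have not analyzed parallel depth or rounding error, and we make no empirical claims.

Three questions remain open here: the cost on partial cubes without a sweep, the cost when walls cross a bounded number of times, and the best dependence on $k$ in Theorem 1(ii).

## A RELATED WORK

**Scans beyond sequences.** Tree scans compute equation 1 when shortest paths are unique and every edge is its own wall (Choromanski et al., 2024; Xiao et al., 2024). Chimera (Lahoti et al., 2025) uses a different mask that sums over walks. It has a linear recurrence on directed acyclic graphs. On general graphs, its authors give a cubic exact method and a quadratic approximation.

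**Varchenko matrices.** Their determinants, product decompositions and inverses have been studied extensively (Varchenko, 1993; Denham & Hanlon, 1999; Aguiar & Mahajan, 2017; Hochstättler et al., 2025). The closest result is by Gao & Zhang (2018). They prove that the matrix of an arrangement has a diagonal form over the polynomial ring exactly when the arrangement is semigeneral, meaning that all dual cells are cubes. Their diagonal entries are the products $\prod(1-a_e^2)$ in equation 3. Theorem 2 is an analogue for prescribed orders on partial cubes. Our additions are the locality of the inverse factors, the operation count, and the algorithm for degenerate arrangements, where no such diagonal form exists. The Euler characteristic argument in Lemma 2 is modelled on the Witt identities used by Aguiar & Mahajan (2017).

**Sparse factors and peelings.** Sparse inverse Cholesky factors of product Markov kernels are known on sparse grids (Ding et al., 2024). For family (b), our passes are a weighted form of trimmed Möbius inversion (Björklund et al., 2010). Knauer & Marc (2023) prove that corner peelings exist for realizable and rank-two complexes of oriented matroids. Propositions 1 and 2 are thus variants of known combinatorics, proved here in the form we need.

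**Lower-bound methods.** Theorem 3 uses a cut bottleneck in the spirit of Loukas (2020). Theorem 4 uses the known hardness of exponential kernel sums (Backurs et al., 2017; Alman et al., 2020). The added step places the hard instance in a planar complex of nearly linear size.

## B THEORETICAL PROOF

### B.1 Path products

*Proof of Proposition 1.* A shortest path in a partial cube flips each separating wall once and no other wall. So (2) implies (1).

Assume (1). Let $uv$ and $u'v'$ be distinct edges with labels $a,a'$, named so that $j=\operatorname{dist}(u,u')$ is the least of the four distances. Bipartiteness gives $\operatorname{dist}(u,v')=\operatorname{dist}(v,u')=j+1$ and $\operatorname{dist}(v,v')\in\{j,j+2\}$.

If $\operatorname{dist}(v,v')=j$, the edges are $\Theta$-related. Let $p,q$ be the path products from $u$ to $u'$ and from $v$ to $v'$. Comparing two shortest paths from $u$ to $v'$ gives $pa'=aq$. Comparing two from $v$ to $u'$ gives $qa'=ap$. Hence $a'^2=a^2$, so the labels agree.

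Otherwise the edges are unrelated and lie on a common shortest path, so their labels differ. Thus $\Theta$ is equality of labels. It is transitive, and Winkler's theorem gives (2). □

### B.2 Existence of sweeps

*Proof of Proposition 2.* **(a)** In a rooted median graph, the edges from $v$ towards the root span a cube (Mulder, 1980). Take this cube as the cell of $v$. Its other vertices are closer to the root, which gives (S1).

Let $u$ be earlier than $v$. The median of $u$, $v$ and the root is not $v$, since otherwise $u$ would be farther from the root. The first edge from $v$ towards this median leads towards both the root and $u$. So $u$ differs from $v$ on $I_v$, which is (S2).

**(b)** The subsets of a simplex form a cube, and its proper subsets come earlier. No earlier simplex contains it. These facts are (S1) and (S2).

**(c)** Choose a base point on the boundary circle, away from the endpoints. Direct the circle counterclockwise from this point, and direct each arc from its first endpoint to its second. The right side of an arc then meets the circle between its two endpoints.

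Let $H$ be the directed plane graph whose nodes are the endpoints and crossings, and whose edges are the pieces of the arcs and of the circle. Omit the piece containing the base point. The bounded faces of $H$ are the regions other than the base region.

*The graph $H$ is acyclic.* Suppose not, and take a directed cycle enclosing the fewest faces. If a piece of an arc lay inside it, that arc would supply a directed chord and hence a smaller directed cycle. So the cycle bounds one region.

Label each arc by the position of its first endpoint, and each piece of the circle by the position of its midpoint. If the cycle is counterclockwise, the label increases at every node. This is immediate at an endpoint. At a crossing, the cycle turns left from an arc $e$ onto an arc $f$. So $f$ starts on the right of $e$ and has the larger label. If the cycle is clockwise, it contains no piece of the circle, and the label decreases at every node. Both cases are impossible.

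*The blocks.* At the first endpoint $p$ of an arc, let $W_p$ be the closed right side of that arc. At a crossing $p$ of $q$ arcs, these arcs cut the disc into $2q$ sectors. Since they cross pairwise, all their first endpoints precede all their second endpoints. Their outgoing halves are therefore consecutive. Let $W_p$ be the union of the $q-1$ closed sectors between these halves. In both cases, the regions touching $p$ form a zonotopal cell $Z_p$, and those inside $W_p$ form a cap $B_p$.

Every node in $W_p$ is reachable from $p$. To see this, trace edges backwards from the node to the unique source of $H$, which is the very first endpoint. The source is $p$ or lies outside $W_p$. So the traced path meets an arc piece bounding $W_p$, and these pieces are directed away from $p$.

Each region other than the base region has a boundary node at which both boundary edges are outgoing, so it belongs to some $B_p$. This $p$ is unique, since two such nodes would be reachable from each other. List the base region first, followed by the $B_p$ in a topological order.

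A region of $Z_p\setminus B_p$ is the base region or belongs to some $B_{p'}$ with $p'\ne p$ and $p\in W_{p'}$. Then $p'$ precedes $p$, which gives (S1). A region inside $W_p$ belongs to some $B_{p'}$ with $p'$ reachable from $p$. Every earlier region therefore lies in a sector or side outside $W_p$, which gives (S2). It also follows that distinct regions have distinct sign vectors.

**(d)** Let $\Omega$ be the open convex set. Choose a point of $\Omega$ in each chamber that meets it, and let $K\subset\Omega$ be their convex hull. For $o$ in a fixed ball, set
$$\varphi(p)=\|p-o\|^2+M\operatorname{dist}(p,K)^2 .$$
Fix $M$ so large that $\varphi>\max_K\varphi$ outside $\Omega$ for all such $o$. The function $\varphi$ is strictly convex and coercive, and its gradient is Lipschitz.

A *flat* is a nonempty intersection of hyperplanes, including $\mathbb R^k$. We choose $o$ so that, for all flats $X\subsetneq X'$, the minimizer of $\varphi$ on $X'$ is not in $X$. This is possible because a point $p\in X$ is that minimizer exactly when
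$$o\in p+\tfrac M2\nabla\operatorname{dist}(\cdot,K)^2(p)+(X'-X')^\perp .$$
These $o$ form a Lipschitz image of a space of dimension less than $k$, and so have measure zero.

For each chamber $u$ of the full arrangement, let $p_u$ minimize $\varphi$ on its closure. Group the chambers by $p_u$ and order the groups by $\varphi(p_u)$. The first group is the single chamber containing the global minimizer.

Consider another group, with point $p$. Let $I$ be the set of hyperplanes through $p$ and $X$ their intersection. The chambers touching $p$ form a zonotopal cell $Z$ in $\mathbb R^k/(X-X)$. The point $p$ minimizes $\varphi$ on $X$, so $f=\langle\nabla\varphi(p),\cdot\rangle$ is defined on this quotient. It is generic because $p$ minimizes $\varphi$ on no larger flat.

By convexity, a chamber of $Z$ has minimizer $p$ exactly when $f$ is positive on its open tangent cone. So the group is a cap. The other chambers of $Z$ have smaller minima, which gives (S1). For an earlier chamber $u$, strict convexity gives $f(p_u-p)<0$. The cone at $p$ containing $u$ is therefore outside the cap, which gives (S2).

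Finally, a chamber meets $\Omega$ exactly when $\varphi(p_u)\le\max_K\varphi$. These chambers form an initial segment of the sweep, which is itself a sweep. □

### B.3 Factorization and cost

For $u$ earlier than $B_t$, let $u'\in Y_t$ be the vertex given by (S2). Every $v\in Z_t$ differs from $u'$ only inside $I_t$, while $u'$ differs from $u$ only outside $I_t$. Hence
$$L_{vu}=L_{vu'}L_{u'u}\qquad(v\in Z_t), \tag{6}$$
and Hamming distances add in the same way. Two chambers of a cell are joined by a path of Hamming length, obtained by following a generic segment. Induction on $t$ now shows that a swept set is a partial cube.

*Proof of Lemma 1.* By (S1), $\mathrm{Id}-R$ is block unit lower triangular. By the definition of $R_t$, the rows $B_t$ of $(\mathrm{Id}-R)L$ vanish on the columns $Y_t$. By equation 6, they then vanish on all earlier columns. So $(\mathrm{Id}-R)L$ is block upper triangular, with diagonal blocks $\Sigma_t$. Multiplying on the right by $(\mathrm{Id}-R)^\top$ preserves both properties. The product is symmetric, so it equals $\Sigma$. □

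The next proof uses the additive Euler characteristic $\chi$ of semialgebraic sets. It equals $(-1)^j$ on a nonempty relatively open convex set of dimension $j$, equals $1$ on a nonempty polytope, and equals $0$ on a half-open segment. A set has $\chi=0$ if all its fibres under some semialgebraic map do (Viro, 1988).

*Proof of Lemma 2.* Ignore the coordinates outside $I$, so that the antipode of $u$ is $-u$. Let $f$ define the cap and let $H=\{f=-1\}$. The chambers induced on $H$ are $Y=Z^0\cup B^-$. Those in $B^-$ are bounded, because $f$ is negative on all their extreme rays.

Fix $u\in B^+$. A *face* $F$ is a maximal nonempty subset of $H$ with a constant sign vector $(F_e)\in\{0,\pm1\}^I$. Let $F[u]$ be obtained by replacing each zero $F_e$ by $-u_e$. This is a chamber in $Y$, reached by moving slightly from $F$ towards the chamber $-u$. Put $\omega_F=(-1)^{r-1-\dim F}$ and
$$z=\sum_F\omega_F\,L_{u,F[u]}\,\delta_{F[u]},$$
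where $\delta_v$ is the coordinate vector of $v$.

*Step 1: $L(\delta_u-z)$ vanishes on $Y$.* Fix $v\in Y$ and let $J=\{e:u_e=v_e\}$. Comparing factors wall by wall gives
$$L_{v,F[u]}L_{F[u],u}=L_{vu}\prod_{e\in J}\big(a_e^2+(1-a_e^2)\mathbf 1[F_e=v_e]\big).$$
For $T\subseteq J$, the faces with $F_e=v_e$ for all $e\in T$ partition an open convex subset of $H$. This subset is nonempty because it contains the chamber $v$, so its weights $\omega_F$ sum to $1$. Expanding the product yields
$$(Lz)_v=L_{vu}\sum_{T\subseteq J}a_{J\setminus T}^2\prod_{e\in T}(1-a_e^2)=L_{vu}.$$

*Step 2: the restriction of $z$ to $B^-$ is $\eta\delta_{-u}$.* For $v\in B^-$, the faces with $F[u]=v$ partition the bounded set
$$C=\{p\in H:\ v_e\ell_e(p)>0\text{ if }v_e=u_e,\quad v_e\ell_e(p)\ge0\text{ otherwise}\}.$$
Thus $z_v=(-1)^{r-1}\chi(C)L_{uv}$. If $v=-u$, then $C$ is a polytope and $z_v=\eta$.

Otherwise, choose a point $q\in H$ in the chamber $-u$. It strictly violates all the strict inequalities, of which there is at least one, and strictly satisfies all the weak ones. Each ray from $q$ therefore meets $C$ in the empty set or a half-open segment. Projecting $C$ to the sphere of directions at $q$ gives $\chi(C)=0$.

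*Step 3.* Let $S$ be the Schur complement. Since $L(\delta_u-z)$ vanishes on $Z^0$, its restriction to $B^+\cup B^-$ equals $S(\delta_u-\eta\delta_{-u})$. This vector vanishes on $B^-$. As $u$ was arbitrary, $S_{B^-B^+}=\eta S_{B^-B^-}$. The antipodal map preserves $L_Z$ and $Z^0$, which gives the other two blocks. □

*Proof of Theorem 1.* **(i)** On the cube with vertex $v$ and walls $I$, let
$$w^{v,I}=\sum_{J\subseteq I}(-1)^{|J|}a_J\,\delta_{v^J}=\bigotimes_{e\in I}(1,-a_e).$$
The mask of this cube sends $w^{v,I}$ to
$$\bigotimes_{e\in I}(1-a_e^2,\,0)=\prod_{e\in I}(1-a_e^2)\,\delta_v. \tag{7}$$
So $w^{v,I_v}$ is row $v$ of $\mathrm{Id}-R$, and the corresponding entry of $\Sigma$ is $\prod_{e\in I_v}(1-a_e^2)$. Equations 2 and 3 are thus the triangular solves in equation 5.

The pairs $(v,J)$ with $\emptyset\ne J\subseteq I_v$ determine distinct cubes, since $v$ is the last vertex of its cube. There are at most $N$ such pairs. Each needs at most one multiplication to obtain $a_J$ from a smaller set, and two operations in each pass. Each pair $(v,\{e\})$ needs three more operations to form and apply $1-a_e^2$. The total is at most $8N$.

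**(ii)** We first show that a cap $B$ of a cell $Z$ of rank $r$ satisfies
$$|Z|\le2^r|B|. \tag{8}$$
Let $\mathsf T$ be the Tutte polynomial of the arrangement. Then $|Z|=\mathsf T(2,0)$ (Zaslavsky, 1975) and $|B|=\mathsf T(1,0)$ (Greene & Zaslavsky, 1983). The polynomial $\mathsf T(\cdot,0)$ has degree $r$ and nonnegative coefficients, which proves equation 8.

We now find constants $c_k\ge1$ such that $L^{\pm1}$ can be applied in $c_k|V|$ operations for every sweep of rank at most $k$. For a single vertex, take $c_0=1$. Consider a cell $Z$ of rank $r\le k$ with cap $B=B^+$ and $Y=Z\setminus B$. Call a matrix *fast* if it and its transpose can be applied in $O(c_{k-1}|Z|)$ operations, with an absolute implied constant. Submatrices of fast matrices are fast, by padding with zeros.

We claim that $L_Y^{\pm1}$ and $L_Z^{\pm1}$ are fast. For $r=1$, they have size at most two. For $r\ge2$, the sets $Z^0$ and $Y$ are the chamber sets of the arrangements induced on $\{f=0\}$ and $\{f=-1\}$. Merge any coinciding hyperplanes by multiplying their gates, at a cost of at most $|I|\le|Z|$. Proposition 2(d) gives both sets sweeps of rank at most $r-1$. By induction, $L_{Z^0}^{\pm1}$ and $L_Y^{\pm1}$ are fast.

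It follows that $L_{B^-Z^0}$ and its antipodal image $L_{B^+Z^0}$ are fast. So are
$$\Gamma=L_{B^-}-L_{B^-Z^0}L_{Z^0}^{-1}L_{Z^0B^-},\qquad \Gamma^{-1}=(L_Y^{-1})_{B^-B^-}.$$
By Lemma 2 and $|\eta|<1$, the Schur complement $S$ and its inverse are fast. With $P=L_{B^+\cup B^-,Z^0}L_{Z^0}^{-1}$, we have
$$L_Z=\begin{pmatrix}\mathrm{Id}&0\\P&\mathrm{Id}\end{pmatrix}\begin{pmatrix}L_{Z^0}&0\\0&S\end{pmatrix}\begin{pmatrix}\mathrm{Id}&P^\top\\0&\mathrm{Id}\end{pmatrix}.$$
Each factor and its inverse is fast, which proves the claim.

Consequently $R_t$, $\Sigma_t$ and $\Sigma_t^{-1}=(L_{Z_t}^{-1})_{B_tB_t}$ are fast. Applying equation 5 or its inverse uses each block a bounded number of times. By equation 8, the total cost is
$$O\Big(c_{k-1}\sum_t|Z_t|\Big)=O(2^kc_{k-1}n).$$
We may therefore take $c_k=O(2^k)c_{k-1}$, which gives $c_k=2^{O(k^2)}$. □

### B.4 Polynomial scan orders

*Proof of Theorem 2.* A unit triangular matrix has polynomial entries exactly when its inverse does. Theorem 1(i) therefore gives one direction.

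Conversely, suppose $U$ is polynomial and $n\ge2$. Let $v$ be the last vertex. The last row $w$ of $U^{-1}$ is a polynomial vector satisfying
$$w_v=1,\qquad (Lw)_u=0\quad(u\ne v). \tag{9}$$
Let $I$ be the set of walls of the edges at $v$. We claim that $v^J\in V$ for all $J\subseteq I$.

Suppose not, and take a minimal $J$ for which this fails. Then $|J|\ge2$. Set $a_e=0$ for $e\notin J$. The mask becomes block diagonal, and the block containing $v$ is $Q=\{v^T:T\subsetneq J\}$. So equation 9 has a polynomial solution on $Q$. This solution is unique because $L_{Q\setminus\{v\}}$ is nonsingular.

On the full cube with walls $J$, consider
$$w'=w^{v,J}-(-1)^{|J|}a_J\,w^{v^J,J}.$$
Its entry at $v^T$ is $(-1)^{|T|}a_T(1-a_{J\setminus T}^2)$, so it is supported on $Q$. By equation 7, its image under the mask of the cube is supported on $\{v,v^J\}$. The unique solution is therefore $w'/(1-a_J^2)$. For $e\in J$, its entry at $v^{\{e\}}$ is
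$$-\frac{a_e\,(1-a_{J\setminus\{e\}}^2)}{1-a_J^2}.$$
The numerator is nonzero and has lower degree in $a_e$ than the denominator. This is not a polynomial, which proves the claim.

So $v$ is a cap of a cube with walls $I$, and (S1) holds. A shortest path from $v$ to any other vertex starts by flipping a wall in $I$, which gives (S2). A shortest path through $v^{\{e\}},v,v^{\{f\}}$ can be rerouted through $v^{\{e,f\}}$, so $V\setminus\{v\}$ is a partial cube. Its triangular factor is a leading block of $U$, and induction completes the proof. □

### B.5 Lower bounds

*Proof of Theorem 3.* Suppose $12\sum_ls_l<m$. The number of layers $T$ then satisfies $T<m/12$. Place the rows at heights $0,\dots,m-1$, and restrict $x$ to unit vectors supported on the top row.

Each layer has at most three incidence steps: lifting, kernel mixing and fusion. Incident cells differ in height by at most $1/2$. After $i$ incidence steps, call a cell *low* if its height is less than $m-1-i/2$.

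The rank-aware order has at most three signature classes of vertices, two of edges and one of faces. The low cells form an interval within each class. In a scan layer, record the states entering these at most six intervals from both directions. Over the whole network, this gives a continuous transcript $\tau(x)$ with at most $12\sum_ls_l\le m-1$ coordinates.

The features of the low cells are always determined by $\tau(x)$. Initially they are constant. At an incidence step, a low cell reads only cells that were low before the step. At a scan, the outputs on an interval are determined by its features and its entering states. Since $T<m/3$, the bottom $m/2$ rows are still low at the end.

By the Borsuk–Ulam theorem, some unit $x$ has $\tau(x)=\tau(-x)$. Then $F(x)$ and $F(-x)$ agree on the bottom half. For one of these two inputs, the error is at least the norm of $Lx$ on that half.

Let $z\ne0$ be the top row of $Lx$. Every row of $Lx$ equals $\alpha z$ for some $\alpha\in[3/4,1]$. The squared error is therefore at least
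$$\frac m2\cdot\frac9{16}\|z\|_2^2\ \ge\ \frac9{32}\|Lx\|_2^2\ >\ \frac14\|Lx\|_2^2,$$
a contradiction. □

*Proof of Theorem 4.* Under SETH, for every $\varepsilon>0$ there is $c'$ with the following property. No $O(p^{2-\varepsilon})$-time algorithm decides whether two sets $A,B\subseteq\{0,1\}^D$ of size $p$, with $D=\lceil c'\log p\rceil$, contain an orthogonal pair (Williams, 2005).

Encode $\alpha\in A$ as $(\alpha,\mathbf1-\alpha,\mathbf0)$ and $\beta\in B$ as $(\beta,\mathbf0,\mathbf1-\beta)$. Each code has weight $D$ and length $3D$. The codes of $\alpha$ and $\beta$ are at Hamming distance $2D-2\langle\alpha,\beta\rangle$.

Draw $3D$ wires from left to right across a rectangle, crossing two adjacent wires at a time. Start with one crossing at each of the $3D-1$ levels, so that the union of the wires is connected. Then, for each code in turn, use $O(D^2)$ crossings to bring the wires in its support to the lowest $D$ positions. Mark the region just above them. This region lies above exactly the wires in the support of the code.

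The dual complex has one vertex per region and one square per crossing. It is a quadrangulated disc whose walls are the wires, and $p\le N=O(pD^2)$.

Set $b=\lceil\log_2p\rceil+1$, give every wall the gate $2^{-b}$, and let $x$ indicate the vertices marked for $B$. Let $p_j$ count the pairs with inner product $j$. Summing over the vertices $u$ marked for $A$ gives
$$2^{2bD}\sum_u(Lx)_u=\sum_{j=0}^Dp_j\,2^{2bj}.$$
Since $p_0\le p^2<2^{2b}$, reducing this integer modulo $2^{2b}$ gives the number of orthogonal pairs. The output entries have $O(\log^2p)$ bits. An $O(N^{2-\varepsilon})$-time algorithm for $Lx$ would therefore decide the problem in time $O(p^{2-\varepsilon/2})$, where we may assume $\varepsilon<1$. Taking $c'$ for $\varepsilon/2$ gives a contradiction. □
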